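# Potts Energy Minimization in Few Rounds of Graph Cuts, and Why k−1 Cuts Are Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical fusion approximates Potts energy with $k$ labels within a factor of $O(\log k)$, using $k-1$ max-flows in $\lceil\log_2 k\rceil$ parallel rounds. We show that almost none of these rounds are needed if more max-flows are allowed. Assume that the energy terms are nonnegative integers and all energies are at most $M$. One round of $k$ independent parametric max-flows, followed by a randomized choice at each pixel, has expected factor $O(\log k\log M)$. After $\log^* M$ rounds the expected factor is $O(\log k)$, and after $O(r)$ further rounds it is $O(1+(\log k)/r)$.

We also confirm Veksler's suggestion that $k-1$ max-flows are necessary for any guarantee. We prove it on general graphs, for algorithms in which pixels communicate only through minimum cuts. A deterministic algorithm of this kind with only $k-1$ max-flows, and a factor depending only on $k$, must also use $\lceil\log_2 k\rceil$ rounds.

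## 1. Introduction

Graph-cut methods minimize a multi-label energy by solving many binary problems. Their cost has two parts: the number of max-flows, and the number of *rounds*, where a round is a batch of max-flows that do not depend on each other. More processors help with the first part but not with the second.

For Potts energy, the expansion algorithm [2] has a factor of 2 at convergence, but each move waits for the previous one. Veksler [21] obtained a factor of $O(\log k)$ by fusing labels along a balanced binary tree. This takes $k-1$ max-flows and $\lceil\log_2k\rceil$ rounds. She suggested that no guarantee is possible with fewer max-flows. Her number of rounds also looks hard to improve, since a fusion combines only two labelings and the result has to depend on $k$ labels.

We show that a guarantee does not require such a tournament. We place a prize on every pixel, and each label independently finds the region that is most profitable for it. These regions may overlap heavily, and their boundaries together may cost far more than the prizes. The key observation is that the boundary of any *union* of these regions is paid for by the prizes inside it, each counted once. Resolving the overlaps by a random ranking of the labels then loses only a harmonic number.

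The table lists our bounds. They hold on every graph, for nonnegative integer terms with all energies at most $M$, and our factors are in expectation. For $n$ pixels and polynomially bounded terms, $\log M=O(\log n)$.

| Algorithm | Rounds | Max-flows | Factor |
|---|---|---|---|
| Hierarchical fusion [21] | $\lceil\log_2k\rceil$ | $k-1$ | $O(\log k)$ |
| Theorem 2 | $1$ | $O(k\log M)$ | $O(\log k\log M)$ |
| Theorem 2 | $2$ | $O(k\log M)$ | $O(\log k\log\log M)$ |
| Theorem 2 | $\log^*M$ | $O(k\log M)$ | $O(\log k)$ |
| Theorem 3 | $O(\log\log M)$ | $O(k)$ | $O(\log k)$ |
| Theorem 4 | $\log^*M+4r$ | $O(k\log(rM))$ | $O(1+(\log k)/r)$ |

Note that $\log^*M\le5$ whenever $M\le2^{65536}$. In Theorem 2, the max-flows of one label in one round form a single parametric max-flow problem.

We then prove lower bounds. These need a model, because linear programming gives a factor of 2 with no max-flows at all [13]. In our model, the binary problems are built by arbitrary local rules. It contains expansion moves, swap moves, hierarchical fusion and all of our algorithms. Theorem 5 shows that $k-2$ max-flows give no finite factor in this model. It also shows that a deterministic algorithm with $k-1$ max-flows needs $\lceil\log_2k\rceil$ rounds to have a factor depending only on $k$. The hard instances are stars whose size is exponential in $k$.

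## 2. Related Work

### 2.1. Potts Energy

Let $P$ be the set of pixels, $E$ the set of neighboring pairs, and $\mathcal L=\{1,\dots,k\}$ the set of labels, with $k\ge2$. The energy of a labeling $\boldsymbol x$ is

$$f(\boldsymbol x)=\sum_{p\in P}f_p(x_p)+\sum_{\{p,q\}\in E}w_{pq}\,[x_p\ne x_q].\tag{1}$$

All $f_p(i)$ and $w_{pq}$ are nonnegative integers, and $M\ge4$ is a known upper bound on the energy of every labeling. Let $\boldsymbol x^*$ be a global minimum. An algorithm has *factor* $\rho$ if its output always satisfies $\mathbb E f(\boldsymbol x)\le\rho f(\boldsymbol x^*)$, where the expectation is over its random choices.

For $A\subseteq P$, let $\partial A$ be the set of edges with exactly one end in $A$, and let $\delta(A)$ be their total weight. For a vector $h$ indexed by pixels, let $h(A)=\sum_{p\in A}h_p$. Define

$$c_i(A)=\sum_{p\in A}f_p(i),\qquad g_i(A)=c_i(A)+\delta(A).$$

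Both $\delta$ and $g_i$ are nonnegative and submodular. With $P_i=\{p:x_p^*=i\}$, put

$$\Gamma=\sum_i g_i(P_i)\le2f(\boldsymbol x^*).\tag{2}$$

We write $H_k=1+\frac12+\dots+\frac1k$.

### 2.2. Parallel Graph-Cut Algorithms

A fusion move [17] finds the best labeling that agrees at every pixel with one of two given labelings. Hierarchical fusion [7, 16] applies such moves along a tree of labels. Veksler [21] observed that for Potts energy, fusing two labelings with no common label is a submodular problem. She derived the $O(\log k)$ factor from the height of the tree.

Some earlier methods need only one round. The isolating cut algorithm [6] has a factor of 2 for multiway cut, the special case in which the unary terms only fix one terminal for each label. Kovtun's method [15], accelerated in [10], allows general unary terms but may leave every pixel unlabeled. Cost-volume filtering [12] smooths the unary terms of each label separately and takes the best label at each pixel, with no bound on the energy. We know of no earlier graph-cut algorithm for Eq. 1 that has a polylogarithmic factor after $o(\log k)$ rounds.

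### 2.3. Techniques We Build On

Viewing a labeling as a cover of the pixels by sets with submodular costs is standard, see [5]. Overlaps are resolved by a random order in [1, 3, 13], and the proof of our Lemma 3 is a backwards analysis [19]. Nested minimum cuts and their connection to total variation denoising are from [4, 9, 11]. The geometrically growing samples of Sec. 3.5 follow an idea used for parallel set cover in [8]. Our lower bounds adapt classical adversary arguments for finding an extreme element [18, 20].

### 2.4. Counting Max-Flows and Rounds

A *local graph-cut algorithm* is defined as follows. The graph, the weights, $k$, $M$ and a random seed are public. The *view* of a pixel consists of the public data, its identity, its own unary terms, and the bits it has received so far.

In each round, the algorithm forms some binary submodular energies

$$\sum_{p\in P}e_p(\beta_p)+\sum_{\{p,q\}\in E}e_{pq}(\beta_p,\beta_q).$$

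The term $e_p$ may depend arbitrarily on the view of $p$, and $e_{pq}$ on the views of $p$ and $q$. Each energy costs one max-flow, and each pixel receives its own bit of the smallest minimizer. The number of rounds, and of energies in each round, is determined by the public data. At the end, each pixel computes its label from its view.

## 3. Optimization in Few Rounds

We first prove three lemmas about the regions chosen by individual labels. We then describe and analyze one round, and finally iterate it.

### 3.1. Our Regions

Given nonnegative *prizes* $h_p$, let $D_i(h)$ be the smallest minimizer of

$$g_i(A)-h(A),\qquad A\subseteq P.$$

It is found with one max-flow, which involves no label other than $i$.

These regions grow with the prizes. Let $h\le h'$, $A=D_i(h)$ and $A'=D_i(h')$. By submodularity and the optimality of $A'$,

$$g_i(A)-g_i(A\cap A')\ge g_i(A\cup A')-g_i(A')\ge h'(A\setminus A')\ge h(A\setminus A').$$

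So $A\cap A'$ is also a minimizer for $h$, and therefore $A\subseteq A'$.

**Lemma 1.** *Let $\mu\ge0$ and $0<\tau_1\le\dots\le\tau_S$. Put $A^s=D_i(\tau_s\mu)$ for $s\le S$, and $A^{S+1}=P$. For every $Y\subseteq P$,*

$$\sum_{s=1}^S\tau_s\,\mu\big(Y\cap(A^{s+1}\setminus A^s)\big)\le g_i(Y).$$

*Proof.* Compare $A^s$ with $A^s\cup(Y\cap A^{s+1})$. Optimality and then submodularity give

$$\begin{aligned}\tau_s\,\mu\big(Y\cap(A^{s+1}\setminus A^s)\big)&\le g_i\big(A^s\cup(Y\cap A^{s+1})\big)-g_i(A^s)\\&\le g_i(Y\cap A^{s+1})-g_i(Y\cap A^s).\end{aligned}$$

The sum over $s$ telescopes, and $g_i(Y\cap A^1)\ge0$. □

The next lemma says that a region can be added to an arbitrary set using only the prizes of the new pixels.

**Lemma 2.** *Let $A=D_i(h)$. For every $U\subseteq P$,*

$$c_i(A\setminus U)+\delta(U\cup A)-\delta(U)\le h(A\setminus U).$$

*Proof.* Comparing $A$ with $A\cap U$ gives $c_i(A\setminus U)+\delta(A)-\delta(A\cap U)\le h(A\setminus U)$. By submodularity, $\delta(U\cup A)-\delta(U)\le\delta(A)-\delta(A\cap U)$. □

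Lemma 2 controls the outer boundary of a growing union. The Potts energy also counts the old boundaries that the union has swallowed. For a sequence $U_0\subseteq U_1\subseteq\cdots$, say that an edge is *opened at step $t$* if it lies in $\partial U_t$ and neither of its ends lies in $U_{t-1}$.

**Lemma 3.** *Fix sets $U_0,A_1,\dots,A_k$. Let $\pi$ be a uniformly random permutation of $\mathcal L$, and let $U_t=U_0\cup A_{\pi(1)}\cup\dots\cup A_{\pi(t)}$. The expected weight of the edges opened at step $t$ is at most $\mathbb E\,\delta(U_t)/t$.*

*Proof.* Condition on the unordered set $\{\pi(1),\dots,\pi(t)\}$. This fixes $U_t$, and $\pi(t)$ is uniform in this set. Take an edge of $\partial U_t$ with end $p\in U_t$. It is opened at step $t$ only if exactly one of these $t$ labels $i$ has $p\in A_i$, and this label is $\pi(t)$. This has probability at most $1/t$. □

### 3.2. Our Algorithm

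Assign each edge to one of its ends, called its owner. The *local cost* of a labeling $\boldsymbol x$ at $p$ is

$$\mu_p=f_p(x_p)+\sum_{\{p,q\}\text{ owned by }p}w_{pq}\,[x_p\ne x_q].\tag{3}$$

Thus $\mu(P)=f(\boldsymbol x)$. Our prizes are multiples of $\mu$, at $S$ scales. A pixel goes to a label that claims it at the lowest scale. Ties are broken by a single random ranking shared by all pixels.

**Algorithm 1: ONE ROUND**$(\boldsymbol x,S)$

1. Let $\mu$ be the local cost of $\boldsymbol x$, and let $\tau_s:=2^{s-S}/H_k$ for $s=1,\dots,S$.
2. **For each** $i\in\mathcal L$ and $s\le S$ **in parallel**, compute $A_i^s:=D_i(\tau_s\mu)$.
3. Let $t_i(p)$ be the least $s$ with $p\in A_i^s$, or $S+1$ if there is none. Let $t(p):=\min_it_i(p)$.
4. Draw a uniformly random permutation $\pi$ of $\mathcal L$.
5. **For each** $p$: if $t(p)=S+1$, set $x'_p:=x_p$. Otherwise, set $x'_p$ to the first label $i$ in $\pi$ with $t_i(p)=t(p)$.
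6. **Return** $\boldsymbol x'$.

This is one round of a local graph-cut algorithm, since each summand of Eq. 3 can be placed in the term of its own pixel or edge. For a fixed label, only the source capacities change with $s$, and they increase. So line 2 consists of $k$ parametric max-flow problems [9]. The labels can be handled in any order, and each pixel needs to store only its best offer so far.

### 3.3. Optimality Bounds

**Theorem 1.** *For every labeling $\boldsymbol x$ and every $S\ge1$, the output of Alg. 1 satisfies*

$$\mathbb E f(\boldsymbol x')\le(S+1)\,2^{1-S}f(\boldsymbol x)+(2S+3)\,H_k\Gamma.\tag{4}$$

*If $\Gamma=0$ and $f(\boldsymbol x)\le2^{S-1}$, then $f(\boldsymbol x')=0$.*

*Proof.* We view line 5 as a painting process with $Sk$ steps. Start with $U=\emptyset$. For $s=1,\dots,S$, and for each $i$ in the order $\pi$, paint $A_i^s\setminus U$ with label $i$ and add it to $U$. Pixel $p$ is painted at scale $t(p)$. The set $W=\{p:t(p)=S+1\}$ is never painted and keeps its old labels.

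An edge whose ends are painted at the same step costs nothing. Any other edge with a painted end is opened at some step. The terms that involve only $W$ sum to at most $\mu(W)$. Hence

$$f(\boldsymbol x')\le(\text{unary cost of painted pixels})+(\text{weight of opened edges})+\mu(W).\tag{5}$$

Apply Lemma 1 to each label $i$ with $Y=P_i$, and sum over $i$. Since $t(p)\le t_i(p)$, we get

$$\sum_{p:\,t(p)\ge2}\tau_{t(p)-1}\,\mu_p\le\Gamma.$$

This has two consequences. First,

$$\mu(W)\le\Gamma/\tau_S=H_k\Gamma.\tag{6}$$

Second, since $\tau_s=2\tau_{s-1}$,

$$\sum_{p\notin W}\tau_{t(p)}\,\mu_p\le\Pi,\qquad\text{where }\ \Pi:=\tau_1f(\boldsymbol x)+2\Gamma.\tag{7}$$

Now sum Lemma 2 over any initial sequence of painting steps. The boundary terms telescope, and each painted pixel contributes its prize $\tau_{t(p)}\mu_p$ once. By Eq. 7, for every $\pi$ and at every moment,

$$(\text{unary cost of }U)+\delta(U)\le\Pi.\tag{8}$$

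The painted set at the start of a scale does not depend on $\pi$, so Lemma 3 applies to each scale. By Eq. 8, the expected weight opened during one scale is at most $\sum_{t=1}^k\Pi/t=H_k\Pi$. Combining this with Eqs. 5, 6 and 8,

$$\mathbb E f(\boldsymbol x')\le(1+SH_k)\,\Pi+H_k\Gamma.$$

Eq. 4 follows from $1+SH_k\le(S+1)H_k$ and $\tau_1=2^{1-S}/H_k$.

If $\Gamma=0$ and $f(\boldsymbol x)\le2^{S-1}$, then $\Pi\le1/H_k<1$. The left side of Eq. 8 is a nonnegative integer, so it is always zero. With Eq. 6, all three terms of Eq. 5 vanish. □

### 3.4. Iterating the Round

Eq. 4 reduces the old energy exponentially in $S$, at a price linear in $S$. Each round therefore replaces the excess over $H_k\Gamma$ by its logarithm.

Define $\lambda_0=M$ and $\lambda_j=\max(1,\log_2\lambda_{j-1})$. Then $\log^*M$ is the least $j$ with $\lambda_j=1$. Summing over $1\le j\le\log^*M$, we have $\sum\lambda_j=O(\log M)$ and $\sum1/\lambda_j=O(1)$.

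**Theorem 2.** *For $1\le j\le\log^*M$, there is a randomized local graph-cut algorithm with $j$ rounds and $O(k\log M)$ max-flows whose output satisfies*

$$\mathbb E f(\boldsymbol x)\le32\lambda_jH_k\Gamma\le64\lambda_jH_k\,f(\boldsymbol x^*).$$

*Proof.* Start from a constant labeling $\boldsymbol x^0$. Obtain $\boldsymbol x^j$ from $\boldsymbol x^{j-1}$ by Alg. 1, with a fresh permutation and $S_j=\lceil\log_2\lambda_{j-1}\rceil+6$. Then $2^{S_j-1}\ge32\lambda_{j-1}$ and $S_j\le\lambda_j+7$. The number of max-flows is $k\sum S_j=O(k\log M)$.

If $\Gamma=0$, then $f(\boldsymbol x^1)=0$ by Theorem 1, and the energy stays zero by Eq. 4. Otherwise $\Gamma\ge1$, so the bound holds for $j=0$. If it holds for $j-1$, then Eq. 4 gives

$$\mathbb E f(\boldsymbol x^j)\le(3S_j+4)H_k\Gamma\le(3\lambda_j+25)H_k\Gamma\le32\lambda_jH_k\Gamma.\qquad\square$$

The early rounds use many scales. We can save max-flows by running them on groups of labels that have already been fused.

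**Theorem 3.** *There is a randomized local graph-cut algorithm with $O(k)$ max-flows, $O(\log\log M)$ rounds and factor $O(\log k)$.*

*Proof.* If $k\le\log_2M$, hierarchical fusion [21] already meets these bounds. So assume $k>\log_2M$.

Run the lowest $d$ levels of hierarchical fusion. This gives a labeling $\boldsymbol y^v$ for each of $\lceil k/2^d\rceil$ groups $v$ of labels. Let $\mu^v$ be its local cost. We claim that

$$\mu^v(Y)\le c_i(Y)+d\,\delta(Y)\qquad\text{for all }i\in v\text{ and }Y\subseteq P.\tag{9}$$

This follows from the exchange argument of [21]. Let $e(\boldsymbol y)$ be the sum of the terms of $f(\boldsymbol y)$ that involve a pixel of $Y$. Suppose $\boldsymbol y$ is the optimal fusion of $\boldsymbol y^a$ and $\boldsymbol y^b$. Replacing $\boldsymbol y$ by $\boldsymbol y^a$ on $Y$ gives another fusion, so $e(\boldsymbol y)\le e(\boldsymbol y^a)+\delta(Y)$. The constant labeling $i$ has $e=c_i(Y)$, and $\mu^v(Y)\le e(\boldsymbol y^v)$. This proves Eq. 9.

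Now run Alg. 1 with groups in place of labels, keeping the same $\tau_s$. Group $v$ has unary terms $\mu^v$, and painting with $v$ means copying $\boldsymbol y^v$. Eq. 5 still holds, because $\mu^v$ pays for the edges that $\boldsymbol y^v$ cuts inside a painted piece. Apply Lemma 1 to $Y=P_i$ and the group containing $i$. By Eq. 9, the proof of Theorem 1 goes through with $(d+1)\Gamma$ in place of $\Gamma$.

Let $C\ge4$ be a large absolute constant. Starting from a constant labeling, in iteration $j=1,\dots,\log^*M$ use

$$S_j=\lceil\log_2(C\lambda_{j-1}^2)\rceil+1,\qquad d_j=\lceil2\log_2S_j\rceil.$$

Then $\lambda_j\le S_j\le(\log_2C+4)\lambda_j$. If the expected energy before this iteration is at most $C\lambda_{j-1}^2H_k\Gamma$, then afterwards it is at most

$$\big(S_j+1+(2S_j+3)(d_j+1)\big)H_k\Gamma=O(S_j^2)\,H_k\Gamma\le C\lambda_j^2H_k\Gamma,$$

for $C$ large enough. The base case and the case $\Gamma=0$ are as in Theorem 2. The final factor is at most $2CH_k$.

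All the group labelings are computed once, with at most $k-1$ max-flows in $d_1=O(\log\log M)$ rounds. Iteration $j$ takes one round and $\lceil k/2^{d_j}\rceil S_j\le k/S_j+S_j$ max-flows. These sum to $O(k+\log M)=O(k)$. □

### 3.5. Trading Rounds for Accuracy

The factor $H_k$ arises because many labels may rely on the same prize. With more rounds, we can let a few labels go first and withdraw the prizes that they collect.

**Algorithm 2: BATCHES**$(\boldsymbol x,J)$

1. Let $\mu$ be the local cost of $\boldsymbol x$. Set $B:=\lceil k^{1/J}\rceil$, $\kappa_J:=9+(4\ln k)/J$ and $h:=\mu/(4\kappa_J)$.
2. **For** $j=1,2,\dots$, **until** a round with $b_j=k$ has been completed:
   - Set $b_j:=\min(k,B^j)$ and draw a fresh random permutation of $\mathcal L$.
   - Let $h^j$ equal $h$ on the unpainted pixels and $0$ on the others.
   - **In parallel**, compute $D_i(h^j)$ for the first $b_j$ labels of the permutation.
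   - In that order, paint the still unpainted pixels of $D_i(h^j)$ with label $i$.
3. **Return** the painted labeling $\boldsymbol x'$, keeping $x_p$ at the unpainted pixels.

This takes at most $J$ rounds and $3k$ max-flows.

**Proposition 1.** *The output of Alg. 2 satisfies $\mathbb E f(\boldsymbol x')\le f(\boldsymbol x)/4+4\kappa_J\Gamma$.*

*Proof.* We bound the terms of Eq. 5. All labels take part in the last round, so the final unpainted set $W$ avoids all the regions of that round. Lemma 1, applied to the prizes of that round with a single scale, gives $h(W\cap P_i)\le g_i(P_i)$. Therefore $\mu(W)\le4\kappa_J\Gamma$.

Next, condition on everything before round $j$. Let $\nu_j(p)$ be the fraction of all $k$ labels with $p\in D_i(h^j)$, and let $z_j(p)=b_j\nu_j(p)$. Let $V_t$ be the union of the first $t$ regions of this round, with $V_0=\emptyset$. Then

$$\Pr[p\in V_t]\le\min(1,t\nu_j(p)).$$

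By Lemma 2, $\delta(V_t)\le h^j(V_t)$, and the unary cost of the pixels painted in this round is at most $h^j(V_{b_j})$. An edge that the painting opens in this round is also opened by the sequence $V_t$. So by Lemma 3, the expected weight opened in this round is at most

$$\sum_ph_p^j\sum_{t=1}^{b_j}\min\big(1/t,\nu_j(p)\big)\le\sum_ph_p^j\,\psi(z_j(p)).$$

Here we bounded the inner sum by the integral from $0$ to $b_j$, and

$$\psi(z)=\min(1,z)\,(1+\ln^+z),\qquad\ln^+z=\ln\max(1,z).$$

The expected unary cost obeys the same bound, since $\min(1,z)\le\psi(z)$.

Now fix a pixel $p$. Let $I_j$ indicate that $p$ is unpainted before round $j$. We claim that

$$\mathbb E\sum_jI_j\,\psi(z_j)\le3+2\ln B.\tag{10}$$

Given the past, an unpainted pixel stays unpainted in round $j$ with probability at most $(1-\nu_j)^{b_j}\le e^{-z_j}$. It is painted at most once, so

$$\mathbb E\sum_jI_j\,(1-e^{-z_j})\le1.\tag{11}$$

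The prizes only decrease, so the regions only shrink and $\nu_j\le\nu_{j-1}$. With $z_0=1$, this gives $z_j\le Bz_{j-1}$ for all $j\ge1$. Using also $\min(1,z)\le2(1-e^{-z})$, we get

$$\psi(z_j)\le2(1+\ln B)(1-e^{-z_j})+\ln^+z_{j-1}.$$

By Eq. 11, the first term contributes at most $2+2\ln B$ to Eq. 10. The second term is zero for $j=1$. For $j\ge2$,

$$\mathbb E\big[I_j\ln^+z_{j-1}\big]\le\mathbb E\big[I_{j-1}\,e^{-z_{j-1}}z_{j-1}\big]\le\mathbb E\big[I_{j-1}(1-e^{-z_{j-1}})\big].$$

So by Eq. 11 it contributes at most 1. This proves Eq. 10.

Finally, $B\le2k^{1/J}$, so $6+4\ln B\le\kappa_J$. The first two terms of Eq. 5 therefore have expected sum at most $\kappa_J\,h(P)=f(\boldsymbol x)/4$. □

**Theorem 4.** *For every integer $r\ge1$, there is a randomized local graph-cut algorithm with at most $\log^*M+4r$ rounds, $O(k\log(rM))$ max-flows, and factor $144+(64\ln k)/r$.*

*Proof.* Theorem 2 gives expected energy at most $32H_k\Gamma\le8\kappa_1\Gamma$. Run Alg. 2 with $J=2,4,8,\dots$, and stop after the first $J\ge r$. This adds fewer than $4r$ rounds.

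Since $\kappa_{J/2}\le2\kappa_J$, Proposition 1 turns the bound $8\kappa_{J/2}\Gamma$ into $8\kappa_J\Gamma$. By Eq. 2, the final factor is at most $16\kappa_r$. □

## 4. Lower Bounds

**Theorem 5.** *Let $k\ge2$.*

*(a) No local graph-cut algorithm that always uses at most $k-2$ max-flows has a finite factor on all graphs. This holds even if the algorithm is randomized and the factor may depend on the graph and on $M$.*

*(b) For every $\rho\ge1$, there is a star with $(k\rho)^{O(k)}$ pixels on which no deterministic local graph-cut algorithm with at most $k-1$ max-flows and fewer than $\lceil\log_2k\rceil$ rounds has factor $\rho$.*

*Both parts hold with unit weights and unary terms in $\{0,1\}$.*

### 4.1. Graph Cuts on a Star

Take a star with unit weights, whose center has zero unary terms. Divide the leaves equally among the labels. A leaf belonging to label $i$ is either *off*, with zero unary terms, or *on*, with cost 1 for label $i$ and cost 0 for the other labels.

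Let $n_i$ be the number of leaves of label $i$ that are on. Any labeling that gives label $i$ to the center has energy at least $n_i$, and the constant labeling $i$ has energy exactly $n_i$. So $f(\boldsymbol x^*)=\min_in_i$.

Fix a deterministic algorithm. In each max-flow, the bit of a leaf is determined by its own term, the term of its edge, and the bit of the center. By induction, the view of a leaf is determined by its own state and the bits received by the center.

The center receives bit 1 exactly when the minimum with center bit 1 is smaller than the minimum with center bit 0. Each of these minima splits into a sum over the leaves. So each max-flow tells the center only the answer to a *test*

$$\sum_{u\text{ on}}a_u>b,\tag{12}$$

where the real numbers $a_u$ and $b$ are determined by the answers of the earlier rounds. The output label of the center is determined by all the answers.

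Our adversary fixes the leaves gradually. Each label is *live* or *dead*, and initially all are live. The unfixed leaves of a live label form its *pool*, and all pools have the same size $N$. To *kill* a label is to fix all of its leaves. Whenever we shrink a pool or kill its label, the leaves that are neither kept nor turned on are turned off. Fixed leaves are absorbed into $b$ in Eq. 12. A test is *settled* if its answer does not depend on the unfixed leaves.

For a given test, call the $N/3$ leaves of a pool with the largest $|a_u|$ *heavy*, and the others *light*. Let $m_i$ be the smallest $|a_u|$ of a heavy leaf in pool $i$, and let $m=\max_im_i$. Throughout, $K>12k$ is a multiple of 6.

**Lemma 4.** *Suppose $K$ divides $N$. Any test can be settled by shrinking the pools to size $N/K$ and killing at most one label. A killed label has at least $N/6$ leaves on, and no leaf of another label is turned on.*

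*Proof.* Choose $N'=N/K$ light leaves in each pool. In any state, they contribute at most $kN'm$ in absolute value to Eq. 12. If $m=0$ or $|b|>kN'm$, keeping only these leaves settles the test.

Otherwise, kill a label $i$ with $m_i=m$, turning on $N/6$ of its heavy leaves whose coefficients have the same sign. In the other pools, keep the chosen light leaves. The leaves turned on contribute at least $Nm/6>2kN'm$ in absolute value. This exceeds $|b|$ plus the largest possible contribution of the unfixed leaves, so the test is settled. □

### 4.2. The Number of Max-Flows

*Proof of Theorem 5(a).* First let the algorithm be deterministic. Start with pools of size $K^k$, and settle the tests one at a time by Lemma 4. At least two labels stay live, their pools are nonempty, and none of their leaves is on.

The output $o$ of the center is now determined. If $o$ is live, turn on its pool. Turn off all other unfixed leaves. Then $n_o\ge1$, while some live label $i\ne o$ has $n_i=0$. So the output has positive energy and the optimum is zero.

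A randomized algorithm with a finite factor must return zero energy with probability 1 whenever the optimum is zero. There are finitely many states of the leaves, so some seed succeeds on all states with zero optimum. Fixing this seed contradicts the deterministic case. □

Practical algorithms also use a little global information, such as the energy after each move. This does not defeat part (a).

**Proposition 2.** *For fixed $k$, Theorem 5(a) holds even if an observer who sees the whole instance and the seed first adds $o(n)$ bits to the public data, where $n=|P|$.*

*Proof.* As above, we may fix the seed. Take $T$ disjoint copies of the star, each with $n_0$ pixels. Give each copy an independent, uniformly random state with zero optimum.

For a fixed message, the copies do not interact, and the algorithm fails on at least one such state of each copy. So it returns zero energy with probability at most $(1-2^{-n_0})^T$. There are only $2^{o(T)}$ messages. Hence for large $T$, some instance defeats all of them. □

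### 4.3. The Number of Rounds

We show that a round with too many tests wastes one of them. An algorithm with only $k-1$ tests cannot afford this.

*Proof of Theorem 5(b).* Let $K$ be the smallest multiple of 6 above $\max(12k,\rho)$, and put

$$\Lambda=K^k,\qquad C=4k\Lambda,\qquad N=24k^2\Lambda^2.$$

Start with pools of size $2^k\Lambda N$. Let the algorithm have $r$ rounds, so that $2^r<k$. Call a round *wide* if it has more than $\ell/2$ tests, where $\ell$ is the number of live labels at its start.

Settle the tests by Lemma 4 until a wide round occurs. If none occurs, at least $k/2^r>1$ labels stay live, and we finish as in part (a).

At the first wide round, the pools have size at least $2^kN$. Shrink them to size $N$, so that within each pool, the coefficients of each test of this round are all nonnegative or all negative. Say that label $i$ *controls* a test if $m_i\ge m/(2k\Lambda)$ for that test. Use the first of the following cases that applies.

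*Case 1: some test has $m=0$ or $|b|>k\Lambda m$.* Keep $\Lambda$ light leaves in every pool. This settles the test and kills no label.

*Case 2: some test is controlled by only one label $i$.* Then $m_i=m$. Turn on $C$ heavy leaves of label $i$, and keep $\Lambda C$ light leaves in every pool, including pool $i$.

The leaves turned on contribute at least $Cm$ in absolute value, and the unfixed leaves of pool $i$ can only add to this. The other pools can cancel at most $k\Lambda C\cdot m/(2k\Lambda)=Cm/2$. Since $Cm/2=2k\Lambda m>|b|$, the test is settled, and no label is killed.

*Case 3: every test is controlled by at least two labels.* The round is wide, so some label $i$ controls two tests. Kill it by turning on its whole pool. Every other pool has at least $N/3$ leaves that are light for both tests, and we keep $\Lambda$ of them.

In each of the two tests, pool $i$ contributes at least $(N/3)\,m/(2k\Lambda)=4k\Lambda m$ in absolute value. The threshold and the unfixed leaves account for at most $2k\Lambda m$. So two tests are settled by killing one label.

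In every case, settle the at most $k-2$ remaining tests by Lemma 4. Altogether at most $k-2$ labels are killed, so at least two stay live. After Case 1 or Case 3, no live label has a leaf on, and we finish as in part (a).

After Case 2, every live label has at most $C$ leaves on and a pool of size at least $K^2C$. Every dead label has at least $K^2C/6\ge KC$ leaves on. If the output $o$ of the center is live, turn on its pool. Turn off all other unfixed leaves. Then $n_o\ge KC$ and $f(\boldsymbol x^*)\le C$. Since $K>\rho$, the algorithm does not have factor $\rho$. □

## 5. Conclusions

For integer Potts energies bounded by $M$, one round of independent graph cuts has expected factor $O(\log k\log M)$, and $\log^*M$ rounds match the factor of hierarchical fusion up to a constant. Among local graph-cut algorithms on general graphs, hierarchical fusion uses the fewest max-flows that allow any guarantee. With that number of max-flows, no deterministic algorithm in the class with a factor depending only on $k$ uses fewer rounds.

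Our results are worst-case bounds. We have not optimized the constants or run experiments. The lower bounds use large stars, so they do not settle the case of image grids. They also do not cover algorithms that read flow values as well as cuts, such as FastPD [14].

The main question left open is whether a constant factor is possible in a constant number of rounds. Theorem 4 needs $r$ of order $\log k$ for a constant factor, and we have no lower bound on rounds once more than $k-1$ max-flows are allowed.
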